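\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Cumulative Step-size Adaptation on Noisy Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Cumulative Step-size Adaptation (CSA) is calibrated so that the logarithm of the step-size has no drift under random selection. We determine what this costs when each evaluation is multiplied by log-normal noise of level $\eta$. For every $\eta>0$, every dimension $n$ and all parameter values, linear convergence is lost: in $t$ iterations the log-distance to the optimum decreases at most like $\sqrt t$, and with covariance matrix adaptation the parent converges almost surely to a point that is not the optimum. On smooth strongly convex functions, for large $n\eta^2$ and a population of order $n\eta$, the CSA-ES does converge, and the exponent $1/2$ is exact. An arbitrarily small upward bias of the step-size then restores linear convergence. With a suitable bias, each digit of accuracy costs $O(n^2\eta^2)$ evaluations, and no algorithm achieves a better order.
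\end{abstract}

\section{Introduction}

An evolution strategy (ES) minimizes $f:\R^n\to\R$ by drawing $\lambda$ Gaussian children around a parent $X$, ranking them, and moving the parent to an average of the best ones. The spread of the children is the step-size $\sigma$. It is usually controlled by Cumulative Step-size Adaptation (CSA), in particular within the Covariance Matrix Adaptation ES (CMA-ES) \cite{HO}. CSA compares the length of a fading sum of past steps with the length expected under a random ranking. By design, $\ln\sigma$ has no drift when the ranking is random \cite{tutorial}. Chotard, Auger and Hansen \cite{CAH} proved that, degenerate settings aside, CSA increases $\sigma$ geometrically on linear functions. This is how an ES recovers from a step-size that is too small.

Without noise, this recovery is the basis of convergence proofs. Tour\'e et al.\ \cite{TAH} deduce from it, without cumulation, that a linear rate exists on scaling-invariant functions. Gissler \cite{G26} shows that the rate has the right sign on quadratics, for a small learning rate and a large damping. Linear convergence is also known for a CMA-ES on ellipsoids \cite{G24} and for the $(1+1)$-ES on strongly convex functions \cite{MFSA}. Much less is known with noise. Arnold and Beyer \cite{AB} analysed CSA on the noisy sphere through large-dimension approximations and found that larger populations compensate for noise. They also warned of a random walk of the step-size and of premature convergence \cite{BA}. The rigorous results of \cite{JAH} take $\sigma$ proportional to the unknown distance to the optimum, and those of \cite{Cauwet} rely on resampling. We know of no convergence theorem for CSA under noise.

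In this paper, an evaluation at $x$ returns
\begin{equation}\label{eq:noise}
f(x)\exp(\eta N)\enspace,
\end{equation}
where $\min f=0$ and $N$ is a fresh standard normal variable. This is the Gaussian noise model of the BBOB testbed \cite{BBOB}. The noise vanishes at the optimum and respects scale invariance, so one might expect linear convergence to survive. We add a bias $\beta$ to the update of $\ln\sigma$, the usual algorithm being $\beta=0$, and find that the usual algorithm is exactly critical. With the optimum at $0$, almost surely:
\begin{center}
\begin{tabular}{l@{\qquad}l}
CSA-ES with $\beta<0$, or CMA-ES with $\beta\le0$: & $X_t\to X_\infty\neq0$;\\
CSA-ES with $\beta=0$: & $\ln\|X_t\|=-t^{1/2+o(1)}$;\\
CSA-ES with small $\beta>0$: & $X_t\to0$ linearly.
\end{tabular}
\end{center}
The first line, and the limit on the speed in the second, hold for all dimensions, noise levels and parameters. The convergence statements hold on all smooth strongly convex functions, under conditions which require $n\eta^2$ to be large and which allow the customary cumulation parameter $1/\sqrt n$. Raising the step-size to counter noise is a known heuristic \cite{tutorial,UH}. We show that its simplest form attains the optimal order of complexity.

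Section~\ref{sec:algo} defines the algorithms. Section~\ref{sec:loss} proves the loss of linear convergence, and Section~\ref{sec:conv} the convergence results. Section~\ref{sec:lower} bounds the speed of arbitrary algorithms, and Section~\ref{sec:sum} is a summary.

\paragraph*{Notations}
$\NN$ is a standard normal vector in $\R^n$, and $\Phi,\phi$ are the standard normal distribution function and density. When studying one iteration we drop the index $t$, mark values at time $t+1$ with a prime, and write $\Delta U=U'-U$. Then $\E_t$, $\Pr_t$ and the $L^r$ norm $\|\cdot\|_r$ are conditional on the current state. The letter $C$ denotes a large constant which may change at each occurrence and never depends on $t$ or on the current state. In Sections~\ref{sec:algo} and~\ref{sec:loss} it may depend on everything else.

\section{The $(\mu/\mu_w,\lambda)$-CSA-ES}\label{sec:algo}

The children are $X+\sigma\Sigma^{1/2}\xi_i$, where $\xi_1,\dots,\xi_\lambda$ are independent copies of $\NN$. Each child is evaluated once according to \eqref{eq:noise}, and $\xi_{i:\lambda}$ is the vector with the $i$th smallest observed value. Given positive weights $w_1,\dots,w_\mu$ with sum one, let $\mu_w=1/\sum w_i^2$. The selected step is $\zeta=\sqrt{\mu_w}\sum_{i\le\mu}w_i\xi_{i:\lambda}$. For a cumulation parameter $0<c\le1$, put $a=1-c$ and $b=\sqrt{c(2-c)}$. With a damping $d>0$, the parent, the path and the step-size are updated by
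\begin{equation}\label{eq:algo}
X'=X+\frac{\sigma\Sigma^{1/2}\zeta}{\sqrt{\mu_w}},\qquad p'=ap+b\zeta,\qquad
\ln\frac{\sigma'}{\sigma}=\beta+\frac{c}{2d}\Big(\frac{\|p'\|^2}{n}-1\Big).
\end{equation}
In the CSA-ES, $\Sigma=I_n$ throughout; $\mu=1$ and $\beta=0$ give the algorithm of \cite{CAH}. In the CMA-ES, which we take with positive weights as in \cite{GWAH},
\begin{align*}
p_c'&=a_cp_c+b_c\Sigma^{1/2}\zeta,\\
\Sigma'&=(1-c_1-c_\mu)\Sigma+c_1p_c'p_c'^{\top}+c_\mu\sum_{i\le\mu}w_i\Sigma^{1/2}\xi_{i:\lambda}\xi_{i:\lambda}^\top\Sigma^{1/2},
\end{align*}
where $0\le a_c<1$, $b_c=\sqrt{1-a_c^2}$, $c_1,c_\mu\ge0$ and $0<c_1+c_\mu<1$. We start from any $X_0\ne0$ and $\sigma_0>0$, with $\Sigma=I_n$, $p_c=0$ and, as in \cite{CAH}, $p_0\sim\NN$.

We use two classes of functions with optimum at $0$.
\begin{description}
\item[(F1)] $f>0$ outside $0$, and $|\ln f(x+z)-\ln f(x)|\le C\|z\|/\|x\|$ if $\|z\|\le\|x\|/2$.
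\item[(F2)] $f$ is twice continuously differentiable, $f(0)=\min f=0$, and $I_n\preceq\nabla^2f\preceq\kappa I_n$.
\end{description}
The lower bound $I_n$ is only a normalization, as rescaling $f$ leaves the ranking unchanged. Under (F2), $\|\nabla\ln f(x)\|\le2\kappa/\|x\|$, so (F1) holds.

\paragraph{Preliminary results on noisy functions.}
Let $\Xi=\max_i\|\xi_i\|$, and
\[
P=\frac{\|p\|^2}{n},\qquad k=\frac{a^2}{2d(2-c)},\qquad D=\frac{2ab}{n}\,p\cdot\zeta+\frac{b^2}{n}\big(\|\zeta\|^2-n\big).
\]
Expanding $\|p'\|^2$ and using $a^2+b^2=1$ gives
\begin{equation}\label{eq:id}
P'-1=a^2(P-1)+D,\qquad \Delta(\ln\sigma+kP)=\beta+\frac{D}{2d(2-c)}.
\end{equation}
By convexity, also $P'\le aP+C\Xi^2$. Under random selection the $\xi_{i:\lambda}$ are independent copies of $\NN$, and $D$ has mean zero.

We measure the size of $\Sigma$ by $S=\tr\Sigma+c_1(a_c/b_c)^2\|p_c\|^2$, with $S=n$ in the CSA-ES. Covariance adaptation acts on $S$ like a negative bias.

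\begin{lemma}\label{lem:S}
In the CMA-ES, $\tr\Sigma\le S\le C\tr\Sigma$ and $1/C\le S'/S\le C(1+\Xi^2)$. If $\Xi\le1/C$ then $S'/S\le1-1/C$. Under random selection, $\E_t\ln(S'/S)\le-1/C$.
\end{lemma}
\begin{proof}
At all times $c_1\|p_c\|^2\le\tr\Sigma$ and $S'\ge(1-c_1-c_\mu)\tr\Sigma$. Moreover
\[
\Delta S=c_1\Big(\frac{2a_c}{b_c}p_c\cdot\Sigma^{1/2}\zeta+\zeta^\top\Sigma\zeta\Big)+c_\mu\sum_iw_i\xi_{i:\lambda}^\top\Sigma\xi_{i:\lambda}-(c_1+c_\mu)\tr\Sigma .
\]
This gives the pointwise bounds, and $\E_tS'=S$ under random selection. For $x=S'/S$, the nonnegative quantity $x-1-\ln x$ exceeds $1/C$ with probability at least $1/C$, which proves the last claim.
\qed\end{proof}

The normalized step-size is $u=\sigma\sqrt S/\|X\|$, and we put $Z=\ln(\|X'\|/\|X\|)$. Note that $\|X'-X\|\le u\Xi\|X\|$. Without noise, a small $u$ makes $f$ look linear. With noise, it makes selection look random.

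\begin{lemma}\label{lem:sel}
Assume (F1). The law of $(\xi_{1:\lambda},\dots,\xi_{\lambda:\lambda})$ has a density with respect to its law under random selection which is at most $\lambda!$ and differs from $1$ by at most $Cu\Xi$. Furthermore, for all $r>0$,
\[
\Pr\nolimits_t\big(\|X'\|\le r\sigma\sqrt S\big)\le Cr,\qquad \E_te^{Z^-/3}\le C,\qquad \E_tZ^-\le C\min(1,u).
\]
\end{lemma}
\begin{proof}
Let $h(z)=\eta^{-1}\ln\big(f(X+\sigma\Sigma^{1/2}z)/f(X)\big)$. The density at $(z_1,\dots,z_\lambda)$ is $\lambda!\Pr(h(z_1)+N_1<\dots<h(z_\lambda)+N_\lambda)$. Shifting $N_i$ by $h(z_i)$ changes its law in total variation by at most $\min(1,|h(z_i)|)\le Cu\|z_i\|$. This proves the first claim.

Projecting $X'$ on a leading eigenvector of $\Sigma$, and using the bound $\lambda!$, gives the first inequality. The second follows from $e^{-Z}\le1+\Xi\sigma\sqrt S/\|X'\|$ and Cauchy--Schwarz. For the third, $|Z|\le2u\Xi$ when $u\Xi\le1/2$, and we apply Cauchy--Schwarz on the complementary event, which has probability at most $Cu^2$.
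\qed\end{proof}

\section{Loss of linear convergence without positive bias}\label{sec:loss}

In this section (F1) holds and all parameters are arbitrary. The \emph{neutral case} is the CSA-ES with $\beta=0$. The \emph{contracting case} is the CSA-ES with $\beta<0$ or the CMA-ES with $\beta\le0$. We follow $\ell=\ln u+kP$ through the functions $\psi_\pm(\ell)=\ell\pm\ln(1+e^{\ell/2})$, whose slopes lie in $[1/2,3/2]$.

\begin{lemma}\label{lem:deep}
There are constants $\ell_*,A>0$ such that, whenever $\ell\le-\ell_*$:

(i) In the neutral case, $\E_t\Delta\psi_+(\ell)\ge0$ and $\Pr_t(\Delta\ell\le-1/C)\ge1/C$.

(ii) For all small $\theta>0$, $H=\exp(\theta\psi_-(\ell)+A\theta^2P)$ satisfies $z\,\E_tH'\le H$, with $z=e^{-C\theta^2}$ in the neutral case and $z=1$ in the contracting case.
\end{lemma}
\begin{proof}
Let $\ell\le0$, so that $u\le1$. By \eqref{eq:id},
\[
\Delta\ell=\beta+\frac{D}{2d(2-c)}+\frac12\ln\frac{S'}{S}-Z .
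\]
Lemma~\ref{lem:sel} gives $\E_t|Z|\le Cu$ and $|\E_tD|\le Cu(1+a\sqrt P)\le Ce^\ell$. With Lemma~\ref{lem:S}, we get $|\E_t\Delta\ell|\le Ce^\ell$ in the neutral case and $\E_t\Delta\ell\le-1/C+Ce^\ell$ in the contracting case. In the latter, concavity yields $\E_t\Delta\psi_-\le-1/C$ for large $\ell_*$.

In the neutral case, consider the event $\{p\cdot\zeta\le0,\ \Xi\le1/(2\sqrt{\mu_w})\}$. By symmetry it has probability at least $1/C$ under random selection, hence also under true selection if $\ell_*$ is large. On it $\Delta\ell\le-1/C$. The second derivative of $\ln(1+e^{x/2})$ is positive, and at least $e^{x/2}/16$ for $x\le0$. Therefore $\pm\E_t\Delta\psi_\pm\ge e^{\ell/2}/C-Ce^\ell\ge0$ for large $\ell_*$. This proves (i), and $\E_t\Delta\psi_-\le0$.

In both cases $|\Delta\psi_-|\le C(1+\sqrt P\,\Xi+\Xi^2)+Z^-$. From $e^x\le1+x+x^2e^{|x|}$ we obtain, for small $\theta$,
\[
\E_te^{2\theta\Delta\psi_-}\le1+2\theta\,\E_t\Delta\psi_-+C\theta^2(1+P)e^{C\theta^2P}\le e^{C\theta^2(1+P)},
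\]
with an additional factor $e^{-\theta/C}$ in the contracting case. Since $\Delta P\le-cP+C\Xi^2$, we also have $\E_te^{2A\theta^2\Delta P}\le e^{A\theta^2(C-2cP)}$. Choose $A$ so that the terms in $P$ cancel, and apply Cauchy--Schwarz.
\qed\end{proof}

A step-size that has become small thus stays small for a long time. As it can become small from any state, few iterations are useful.

\begin{proposition}\label{pr:occ}
The sum $\sum_{s<t}\E\min(1,u_s)$ is at most $C\sqrt t$ in the neutral case and at most $C$ in the contracting case.
\end{proposition}
\begin{proof}
We first dispose of long paths. Let $\bar u=\min(1,u)$, so that $\bar u'\le C\bar u\,e^{CP'}(1+\Xi)e^{Z^-}$. For a small fixed $\alpha>0$ and then a large fixed $P_*$, the function $U=\bar u^\alpha e^{\sqrt\alpha P}$ satisfies
\begin{equation}\label{eq:U}
\E_tU'\le C\bar u^\alpha e^{(\sqrt\alpha+C\alpha)aP}\le\tfrac12U+C\bar u^\alpha\mathbf 1_{P\le P_*}.
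\end{equation}
Split $\{P\le P_*\}$ into the layer $B_0$ where $\ell>-\ell_*$, and the layers $B_j$, $j\ge1$, where $-j<\ell+\ell_*\le1-j$.

We claim that there is a fixed $m$ such that, from any state of $B_j$ and with probability at least $1/C$, the state $m$ iterations later satisfies
\begin{equation}\label{eq:push}
P\le1\quad\text{and}\quad\ell\le-\ell_*-j-2 .
\end{equation}
Let $e$ be a unit leading eigenvector of $\Sigma$ with $e\cdot X\ge0$. In the first iteration, require all $\xi_i$ to lie within $1/4$ of $e$. Then $\|X'\|\ge\max(\|X\|,\sigma\sqrt S)/C$, so $u'\le C\bar u$ and $P'\le C$. In the following iterations require $\Xi\le r$, for a small constant $r$. After $i$ of them $P\le1/2+Ca^i$, the size $S$ has not increased, and $\sigma\le Ce^{-ic/(4d)}\sigma'$. The parent has moved by at most $Cru'\|X'\|\le\|X'\|/2$. A large $m$ now gives \eqref{eq:push}, whatever the rankings were.

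From a state satisfying \eqref{eq:push}, let $T$ be the first time that $\ell>-\ell_*-j$. Up to time $T$, the process $z^tH_t$ is a supermartingale. Hence $\E(z^T\mathbf 1_{T<\infty})\le e^{-\theta+A\theta^2}\le e^{-\theta/2}$. For a finite horizon, let $\gamma_j$ be the supremum over initial states of $\E\sum_tz^t\mathbf 1_{B_j}$. The strong Markov property gives
\[
\gamma_j\le m+\big(1-(1-e^{-\theta/2})/C\big)\gamma_j ,
\]
so $\gamma_j\le C/\theta$, uniformly in $j$ and in the horizon. Summing \eqref{eq:U},
\[
\sum_tz^t\,\E\bar u_t\le\sum_tz^t\,\E U_t\le2\,\E U_0+C\sum_je^{-\alpha j}\gamma_j\le C/\theta .
\]
Take $\theta=1/(C\sqrt t)$ in the neutral case and a fixed $\theta$ in the contracting case.
\qed\end{proof}

\begin{theorem}\label{th:loss}
Let $f$ satisfy (F1), and let $n\ge1$ and $\eta>0$ be arbitrary.

(i) The CSA-ES with $\beta=0$ satisfies $\E\max_{s\le t}\ln(\|X_0\|/\|X_s\|)\le C\sqrt t$. Almost surely, $\ln\|X_t\|\ge-\sqrt t\,(\ln t)^2$ for all large $t$.

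(ii) For the CMA-ES with $\beta\le0$, and for the CSA-ES with $\beta<0$, the parent converges almost surely to a point different from the optimum.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sel} and Proposition~\ref{pr:occ}, $\E\sum_{s<t}Z_s^-\le C\sqrt t$ in case (i). The almost sure bound follows from Markov's inequality and Borel--Cantelli along $t=2^j$. In case (ii), almost surely $\sum_t\bar u_t(1+\Xi_t)<\infty$. Hence $u_t\le1$ eventually, and $\sum_t\|X_{t+1}-X_t\|/\|X_t\|<\infty$. As no $X_t$ vanishes, $X_t$ has a nonzero limit.
\qed\end{proof}

To show later that the exponent $1/2$ is attained, we need a converse to Proposition~\ref{pr:occ}.

\begin{lemma}\label{lem:visits}
In the neutral case, the number $\mathcal V_t$ of times $s<t$ with $\ell_s>-\ell_*$ is almost surely at least $t^{1/2-o(1)}$.
\end{lemma}
\begin{proof}
The variables $P_t$, $\ell_t^+$ and $|\ell_{t+1}-\ell_t|$ have moments of every order bounded uniformly in $t$. This follows in turn from $P'\le aP+C\Xi^2$, from $\ell'\le\ln(\sigma\sqrt S/\|X'\|)+CP'$, and from $Z\le\ln(1+u\Xi)$, together with Lemma~\ref{lem:sel}. By Borel--Cantelli these variables, and $\E_t|\Delta\ell|$, are at most $t^{o(1)}$. Let $M$ be the martingale part of $\psi_+(\ell_t)$. Lemma~\ref{lem:deep}(i) gives
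\[
\max_{s\le t}M_s\le t^{o(1)}(1+\mathcal V_t).
\]
It also shows that $\E_t(\Delta M)^2\ge1/C$ when $\ell\le-\ell_*$. By the martingale law of large numbers, the sum $[M]_t$ of the squared increments is therefore at least $t/C$ at all large $t$ with $\mathcal V_t\le t/2$.

It remains to see that $\max_{s\le t}M_s\ge t^{1/2-o(1)}$ whenever $[M]_t\ge t/C$. By Skorokhod's embedding \cite[Theorem A.1]{HH}, $M$ has the law of a Brownian motion $B$ read at increasing times $T_t$. Here $\Delta T$ and $(\Delta M)^2$ have the same conditional mean, and $\E(\Delta T)^r\le C_r\E|\Delta M|^{2r}$. Thus $T_t=[M]_t+o(t)$, and $B$ oscillates by at most $t^{o(1)}$ between consecutive times up to $T_t$. Finally, $\max_{[0,T]}B\ge\sqrt T/(\ln T)^2$ for all large $T$, by the reflection principle and Borel--Cantelli along $T=2^j$.
\qed\end{proof}

\section{Convergence rate of the CSA-ES with and without bias}\label{sec:conv}

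We now assume (F2) and study the CSA-ES that averages the better half of the children: $\lambda=2\mu$ and $w_i=1/\mu$. Put
\[
K=\sqrt{\frac2\pi}\,\frac{\mu}{n\eta},\qquad J_0=\inf_x\tr\nabla^2f(x),\qquad \nu=\frac1n\Big(\sup_x\tr\nabla^2f(x)-J_0\Big).
\]
We have $\nu\le\kappa-1$, and $\nu=0$ on quadratic functions. Fix any $\bar K$ and assume
\begin{equation}\label{eq:par}
\begin{gathered}
0<\eta\le1,\qquad 3\kappa\le K\le\bar K,\qquad \max(1,16K\nu)\le d\le\bar K,\\
0\le\beta\le\frac1{d\mu},\qquad \frac1{\delta\mu}\le c\le\delta\min(1,n\eta^3).
\end{gathered}
\end{equation}
\emph{From now on $C$ depends only on $\bar K$}, and $\delta$ is small enough in terms of $\bar K$. For example, $\mu=\lceil4\kappa n\eta\rceil$ and $c=1/\sqrt n$ are admissible for all $C/\sqrt n\le\eta\le1$. On quadratic functions the damping $d=1$ of \cite{CAH} is admissible.

Let $\eps=1/\mu$ and $\rho=1/(\eta\sqrt n)$. The quantities $n\eps$, $1/\eta$ and $\mu\rho^2$ agree up to factors $C$, and \eqref{eq:par} implies
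\begin{equation}\label{eq:small}
\eps\le\delta c\le\delta^2,\qquad 1/n\le C\eps\le C\rho^2\le C\delta,\qquad \rho^2\sqrt{c\eps}\le C\sqrt\delta\,\eps .
\end{equation}

The algorithm sees $f$ through its smoothing $F(x,\sigma)=\E f(x+\sigma\NN)$. We write
\begin{gather*}
g=\nabla_xF,\qquad J=\tr\nabla_x^2F,\qquad F^*(\sigma)=\min_xF(x,\sigma),\\
R^2=\|x\|^2+n\sigma^2,\qquad \omega=n\sigma^2/R^2,\qquad \tau=\sigma\sqrt\eps,\qquad \partial=\sigma\tfrac{\partial}{\partial\sigma},
\end{gather*}
evaluated by default at the current state. Thus $X'=X+\tau\zeta$. By (F2), both $2F/R^2$ and $2F^*/(n\sigma^2)$ lie in $[1,\kappa]$, as does $J/n$. Also $\|g\|\le\kappa R$ and $F-F^*\le\|g\|^2/2$. Moreover
\begin{equation}\label{eq:heat}
\partial F=\sigma^2J,\qquad \|\partial g\|=\sigma^2\|\nabla_xJ\|\le\kappa\sigma\sqrt n,\qquad|\partial J|\le\kappa n .
\end{equation}
The equalities are the heat equation. The bounds follow by differentiating $g=\E\nabla f(x+\sigma\NN)$ and $J=\sigma^{-1}\E[\NN\cdot\nabla f(x+\sigma\NN)]$ in $\sigma$. We shall use Pisier's inequality \cite{Pisier}: for $U$ of class $C^1$ and $r\ge1$, the $L^r$ norm of $U(\NN)-\E U(\NN)$ is at most $C\sqrt r$ times that of $\|\nabla U(\NN)\|$.

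\begin{lemma}\label{lem:step}
The selected step satisfies:

(i) $\|\E_t\zeta+Kn\tau g/F\|\le C\rho^2\sqrt{\omega n\eps}$;

(ii) $\big|\E_t\|\zeta\|^2-n\big|\le C\sqrt\omega\,n\eps$;

(iii) if $\|\nabla U(z)\|\le A_0+A_1\|z\|$ for all $z$, then for all $r\ge1$,
\[
\|U(\zeta)-\E U(\NN)\|_r\le C\sqrt{rn\eps}\,\big(A_0+A_1\sqrt{rn}\big).
\]
\end{lemma}
\begin{proof}
Let $\xi\sim\NN$, $Y=X+\sigma\xi$ and $h(\xi)=\eta^{-1}\ln(f(Y)/F)$. Splitting $\xi$ along $X$ and its orthogonal complement gives $R^2/\|Y\|^2\le2+(2N^2+n)/\chi^2_{n-1}$, with $N$ standard normal. This has bounded moments of any fixed order, as $n$ is large. Pisier's inequality gives $\|f(Y)-F\|_r\le C_r\sigma R$. Since $\eta|h|\le|f(Y)-F|/\min(f(Y),F)$, both $h$ and $\|\nabla h\|$ have $L^4$ norm at most $C\sigma/(\eta R)=C\sqrt\omega\rho$.

The children are ranked by $h(\xi_i)+N_i$. These variables have the distribution function $\mathcal Z(o)=\E\Phi(o-h)$.

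(i) The first child is selected when its value is below the median $\vartheta$ of the other $2\mu-1$. Gaussian integration by parts gives
\[
\E_t\zeta=2\sqrt\mu\,\E[\xi\,\Phi(\vartheta-h)]=-2\sqrt\mu\,\E[\phi(\vartheta-h)\nabla h],
\]
with $\vartheta$ independent of $\xi$. Now $\mathcal Z(\vartheta)$ has the law $\mathrm{Beta}(\mu,\mu)$, and $|\mathcal Z-\Phi|\le\E|h|$. Hence $\E\min(1,\vartheta^2)\le C\,\E(\Phi(\vartheta)-1/2)^2\le C\rho^2$. As $|\phi(x)-\phi(0)|\le C\min(1,x^2)$, replacing $\phi(\vartheta-h)$ by $\phi(0)$ costs at most $C\sqrt{\mu\omega}\rho^3$. Next, with $f$ and $\nabla f$ evaluated at $Y$,
\[
\E\frac{\nabla f}{f}-\frac gF=-\frac{\E[(\nabla f-g)(f-F)]}{F^2}+\E\frac{(f-F)^2\nabla f}{fF^2}.
\]
This has norm at most $C\sigma^2/R^3$, because each unit projection of $\nabla f(Y)$ has variance at most $C\sigma^2$. Replacing $\E\nabla h$ by $\sigma g/(\eta F)$ therefore costs at most $C\sqrt{\mu\omega}\rho/n$. Finally $2\sqrt\mu\,\phi(0)\sigma/\eta=Kn\tau$.

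(ii) Let now $\vartheta$ be the value of rank $\mu+1$ and $\mathcal Z=\mathcal Z(\vartheta)\sim\mathrm{Beta}(\mu+1,\mu)$. Then $\E\mathcal Z^{-2}\le6$. Given $\vartheta$, the selected vectors in random order are independent, with density $\Phi(\vartheta-h)/\mathcal Z$ with respect to the law of $\NN$. This density has variance at most $\varsigma^2=C\omega\rho^2/\mathcal Z^2$. By Cauchy--Schwarz, each selected vector has a mean of norm at most $\varsigma$, and an expected squared norm within $\sqrt{2n}\,\varsigma$ of $n$. So $|\E(\|\zeta\|^2\mid\vartheta)-n|\le\sqrt{2n}\,\varsigma+\mu\varsigma^2$, which gives (ii).

(iii) Let $B$ be a Borel set and $x=\Pr(\NN\in B)$. If $\mathcal Z\ge1/4$, the joint density of the selected vectors has second moment at most $(1+C\rho^2)^\mu\le e^{C/\eta}$. This event thus contributes at most $e^{C/\eta}\sqrt x$ to $\Pr_t(\zeta\in B)$. The event $\mathcal Z<1/4$ contributes at most $e^{-\mu/4}$ by Hoeffding's inequality, and at most $4^\mu x$ by a union bound over the selected subsets. Since $(e^{-\mu/4})^{7/8}(4^\mu x)^{1/8}\le x^{1/8}$,
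\[
\Pr\nolimits_t(\zeta\in B)\le2e^{C/\eta}\Pr(\NN\in B)^{1/8}.
\]
Assume $\E U(\NN)=0$ and put $m=r/\eta$. The last bound and Markov's inequality show that $(|U(\zeta)|/\|U(\NN)\|_{16m})^m$ exceeds $x$ with probability at most $2e^{C/\eta}x^{-2}$. Its mean is then at most $1+2e^{C/\eta}$. Hence $\|U(\zeta)\|_r\le\|U(\zeta)\|_m\le C\|U(\NN)\|_{16m}$. Pisier's inequality bounds this by $C\sqrt m(A_0+A_1\sqrt{n+m})$, and $m\le Crn\eps$.
\qed\end{proof}

To handle long paths without further case distinctions, we write $U=O(\varsigma)$ when $\varsigma$ is a function of the current state and
\[
\E_t|U|^r\le C_r\,e^P\varsigma^r\qquad\text{for each $r\ge1$ and all small enough $\delta$.}
\]
Only finitely many $r$ will be used. Such bounds can be added and multiplied, and $P=O(1)$. A tilde marks values at $(X',\sigma)$. We define
\[
q=P-1,\qquad y=\frac{\tau\,p\cdot g}{bF},\qquad G=\frac{Kn\sigma^2\|g\|^2}{F^2},\qquad Q=\frac{\sigma^2J}{F},
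\]
and the error term $\Err=\sqrt\omega\,(\sqrt\delta\,\eps+\sqrt{c\eps}\,|q|)$. Then $G,Q\le C\omega$ and, by \eqref{eq:heat},
\begin{equation}\label{eq:ybound}
|y|+|\partial y|\le C\sqrt{\omega P\eps/c}\le C\sqrt{\delta\omega P}.
\end{equation}

\begin{lemma}\label{lem:exp}
We have $\sup_t\E e^{20P_t}\le C$. There is $W\ge0$ such that, for $r\ge1$,
\begin{gather}
\|D\|_r\le Cr\sqrt{c\eps(1+P)},\qquad 2|D|\le cP/2+W,\qquad\|W\|_r\le Cr\delta c,\label{eq:D}\\
\E_tD=-2ab^2Ky+O(\sqrt{\delta\omega}\,\eps),\qquad \Delta\ln\sigma=O(\eps+c|q|+c\sqrt{c\eps}),\label{eq:ED}\\
\|R^2/\tilde R^2-1\|_r\le C_r\eps,\qquad \tilde J-J=O(\eps n),\qquad \tilde F-F=O(\sqrt\omega\,\eps R^2),\label{eq:slow}\\
\E_t\tilde F-F=\eps F\,(Q/2-G)+O(\delta\eps n\sigma^2),\label{eq:EF}\\
y'-ay=O(\eps+\Err),\qquad \E_ty'=ay+\eps(Q-G)+O(\Err).\label{eq:y}
\end{gather}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:step}(iii), $\|e\cdot\zeta\|_r\le C\sqrt{rn\eps}$ for a fixed unit vector $e$, and $\|\zeta\|^2/n-1$ has $L^r$ norm at most $Cr\sqrt\eps$. Taking $e$ along $p$ gives \eqref{eq:D}, with $W=16(e\cdot\zeta)^2/n+4c\,\big|\|\zeta\|^2/n-1\big|$. It follows that $\|e^W\|_r\le1+C_r\delta c$ and $P'\le aP+2c+W$. Hence $\E_te^{20P'}\le e^{20aP+60c}$, and Jensen's inequality bounds $\E e^{20P_t}$. Also $P'$ and $e^{|\Delta\ln\sigma|}$ are $O(1)$. Line \eqref{eq:ED} follows from Lemma~\ref{lem:step}(i,ii), \eqref{eq:small} and \eqref{eq:id}.

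Lemma~\ref{lem:step} further gives
\[
\tau g\cdot\zeta=O(\sqrt\omega\,\eps R^2),\qquad \E_t[\tau g\cdot\zeta]=-\eps FG+O(\delta\eps n\sigma^2).
\]
Apply Lemma~\ref{lem:step}(iii) to the left-hand sides below, as functions of $\zeta$:
\begin{align*}
\tilde F-F-\tau g\cdot\zeta&=\tfrac12\tau^2J+O(\delta\eps n\sigma^2)&&(A_1=\kappa\tau^2),\\
\tau\zeta\cdot(\tilde g-g)&=\tau^2J+O(\delta\eps n\sigma^2)&&(A_1=2\kappa\tau^2),\\
p\cdot(\tilde g-g)&=O(\eps n\sigma)&&(A_0=\kappa\tau\|p\|),\\
\tilde J-J&=O(\eps n)&&(A_0=\kappa\sqrt{n\eps}).
\end{align*}
The Gaussian means come from \eqref{eq:heat}, since averaging over $X+\tau\NN$ replaces $\sigma$ by $\sigma\sqrt{1+\eps}$; in the second line one first integrates by parts. We also have $\tilde R^2-R^2=2\tau X\cdot\zeta+\tau^2\|\zeta\|^2$ and $R/\tilde R\le1+\|\zeta\|\sqrt{\eps/n}$. This proves \eqref{eq:slow} and \eqref{eq:EF}. In particular, $\omega$ grows at most by a factor $O(1)$ as the state moves to $(X',\sigma)$ and then along the segment to $(X',\sigma')$.

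Finally, $F/\tilde F=1+O(\eps)$, so the expansions above give
\[
\frac{\tau(ap+b\zeta)\cdot\tilde g}{b\tilde F}=ay+\frac{\tau g\cdot\zeta}{F}+\eps Q+O(\sqrt{\delta\omega}\,\eps).
\]
To obtain $y'$ we change $\sigma$ into $\sigma'$. By \eqref{eq:ybound} and \eqref{eq:ED}, this adds $O(\sqrt{\omega\eps/c})\,|\Delta\ln\sigma|=O(\Err)$.
\qed\end{proof}

By \eqref{eq:EF}, the parent makes progress when $G>Q/2$. We shall see that CSA increases $\sigma$ when $G>Q$. On the sphere, this margin of a factor two appears in the approximate analysis of \cite{AB}. We use it to build a Lyapunov function. The memory of the path is removed by a corrector $m$, as is customary in stochastic approximation \cite{BMP}. Define
\begin{gather*}
V=F-\frac{J_0\sigma^2}{2}+\frac{3d}{4K}\int_0^\sigma\frac{F^*(r)}{r}\,dr,\qquad\chi=\partial\ln V,\qquad m=kq-\frac{aK}{d}\,y,\\
L=\ln\sigma+m,\qquad\Lambda=\ln V+\chi m,\qquad\Psi=\omega\,(e^qq^2+Ay^2),\qquad\Pi=c\Psi+\delta\eps\omega .
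\end{gather*}
Since $F-J_0\sigma^2/2\ge f$, we have $R^2/C\le V\le CR^2$. Since $\sigma^2(J-J_0)\le2\nu F^*\le dF^*/(8K)$, we can write
\begin{equation}\label{eq:chi}
\chi=\frac{\sigma^2(J-J_0)+\frac{3d}{4K}F^*}{V}=\frac{dF}{KV}\,\theta
\qquad\text{with}\qquad\frac{3F^*}{4F}\le\theta\le\frac{7F^*}{8F}.
\end{equation}
By \eqref{eq:heat}, $\chi$ is locally Lipschitz in $\sigma$, and $\chi+|\partial\chi|\le C\omega$.

\begin{proposition}\label{pr:drift}
There is $A\ge1$, depending only on $\bar K$, such that in every state
\begin{align}
\big|\E_t\Delta L-\beta-\tfrac Kd\eps(G-Q)\big|&\le C\sqrt{\eps\Pi},&\E_t(\Delta L)^2&\le C\delta\eps e^P,\label{eq:L}\\
\E_t\Delta\Lambda&\le-\eps\omega/C+C\Pi,&\E_t(\Delta\Lambda)^2&\le C\Pi,\label{eq:Lam}\\
\E_t\Delta\Psi&\le-c\Psi/2+C\delta\eps\omega,&\E_t(\Delta\Psi)^2&\le C\omega e^{3P}.\label{eq:Psi}
\end{align}
\end{proposition}
\begin{proof}
Separating $q\le1$ from $q>1$ and using \eqref{eq:ybound} gives
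\begin{equation}\label{eq:absorb}
e^P(q^2+y^2)\le C(e^qq^2+y^2),\qquad e^P\eps\le C(\eps+ce^qq^2).
\end{equation}
Put $v=|q|+|y|+\sqrt\eps+\eps/c$. Then $v=O(1)$ and $cv^2\le C(cq^2+cy^2+\delta\eps)$. By \eqref{eq:absorb}, a term $O(\omega cv^2)$ has $L^1$ norm at most $C\Pi$, and a term $O(\Err)$ has $L^2$ norm at most $C\sqrt{\eps\Pi}$. By Lemma~\ref{lem:exp}, $q'$ and $y'$ are $O(v)$, while $\Delta\ln\sigma$ and $\omega'/\omega-1$ are $O(cv)$.

\emph{Proof of \eqref{eq:L}.} By \eqref{eq:id} and \eqref{eq:ED}, $\E_t\Delta(\ln\sigma+kq)=\beta-acKy/d+O(\Err)$. By \eqref{eq:y}, $\E_t\Delta y=-cy+\eps(Q-G)+O(\Err)$. The terms in $y$ cancel in $\E_t\Delta L$, and the remaining factor $a$ can be replaced by $1$ at a cost $O(\Err)$. Lines \eqref{eq:ybound}, \eqref{eq:D} and \eqref{eq:y} give $\Delta L=O(\sqrt{c\eps})$.

\emph{Proof of \eqref{eq:Lam}.} We have the identity
\[
\Delta\Lambda=\ln\frac{\tilde V}{V}+\chi\,\Delta L+\int_\sigma^{\sigma'}\big(\chi(X',r)-\chi\big)\frac{dr}{r}+(\chi'-\chi)\,m' .
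\]
By \eqref{eq:slow} and \eqref{eq:chi}, $\chi(X',r)-\chi=O(\omega cv)$ uniformly for $r$ between $\sigma$ and $\sigma'$. The last two terms are therefore $O(\omega cv^2)$. The first two are $O(\sqrt{\omega c\eps})$, so $(\Delta\Lambda)^2=O(\omega cv^2)$, which bounds the second moment.

For the mean, use $\ln(\tilde V/V)\le(\tilde F-F)/V$ with \eqref{eq:EF}, \eqref{eq:chi} and \eqref{eq:L}:
\[
\E_t\Delta\Lambda\le-\frac{\eps F}{V}\Big((1-\theta)G+\big(\theta-\tfrac12\big)Q\Big)+\chi\beta+C\omega\sqrt{\eps\Pi}+C\Pi .
\]
Here $\frac34-\frac38\|g\|^2/F\le\theta\le\frac78$ and $Q\|g\|^2/F\le\kappa G/K\le G/3$. The large bracket is thus at least $G/8+Q/4-G/8\ge n\sigma^2/(4F)$. Moreover $\chi\beta\le7\eps F^*/(8KV)\le\frac7{48}\eps n\sigma^2/V$. The first two terms add up to at most $-\frac5{48}\eps n\sigma^2/V\le-\eps\omega/C$. Young's inequality absorbs the third.

\emph{Proof of \eqref{eq:Psi}.} By convexity and \eqref{eq:y},
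\[
y'^2\le ay^2+(y'-ay)^2/c=ay^2+O(\delta\eps+\delta cq^2).
\]
Also $y'=O(\sqrt\delta)$, so $(\omega'-\omega)y'^2=O(\sqrt\delta\,\omega cv^2)$. With \eqref{eq:absorb},
\begin{equation}\label{eq:Psi1}
\E_t\Delta(\omega y^2)\le-c\omega y^2+C\omega\big(\sqrt\delta\,c\,(e^qq^2+y^2)+\delta\eps\big).
\end{equation}
Next let $\Theta=\omega'e^{q'}/(\omega e^q)$. Since $0\le\partial\ln\omega\le2$ and $d\ge1$,
\[
\ln\Theta\le\ln(R^2/\tilde R^2)+2\eps+(cq^+-b^2q)+2|D|\le\ln(R^2/\tilde R^2)+2\eps+2c+W,
\]
where we used $cq^+-b^2q\le2c-cP/2$ and \eqref{eq:D}. Hence $\Theta=O(1)$ and $\|\Theta\|_2\le1+2c+C\delta c$.

If $q>1$, then $\|q'\|_4\le(a^2+C\sqrt\delta\,c)\,q$, and Cauchy--Schwarz gives $\E_t[\Theta q'^2]\le(1-c)q^2$. If $q\le1$, then $e^P$ is bounded and $\Theta=1+O(c)$. Expanding $q'^2=(a^2q+D)^2$ and using \eqref{eq:D} and \eqref{eq:ED}, we find
\[
\E_t[\Theta q'^2]\le(1-\tfrac32c)q^2+C|q|\big(c|y|+\eps+c\sqrt\eps\big)+Cc\eps\le(1-c)q^2+C(cy^2+\delta\eps).
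\]
In both cases
\[
\E_t\Delta(\omega e^qq^2)\le-c\,\omega e^qq^2+C\omega(cy^2+\delta\eps).
\]
Add $A$ times \eqref{eq:Psi1}, choosing first $A$ large and then $\delta$ small. The second moment bound holds because $\Psi$ and $\Psi'$ are $O(\omega e^P)$.
\qed\end{proof}

We can now prove convergence. Recall that $R_t^2=\|X_t\|^2+n\sigma_t^2$.

\begin{theorem}\label{th:conv}
For every $\bar K$ there are $\delta_0>0$ and $C$ such that the following holds for every $f$ satisfying (F2) and all parameters satisfying \eqref{eq:par} with $\delta\le\delta_0$.

(i) If $\beta=0$, then almost surely $X_t\to0$ and $\ln\|X_t\|=-t^{1/2+o(1)}$.

(ii) If $\beta>0$, then almost surely $\limsup_{t\to\infty}\frac1t\ln R_t\le-\beta^2\mu/C$.

(iii) If $\sqrt n\,\sigma_0\ge\|X_0\|$, then for each $t$, with probability at least $1-C\sqrt\delta\,(1+t/\mu)$,
\[
R_s\le CR_0\,e^{-s/(C\mu)}\qquad\text{for all }s\le t .
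\]
\end{theorem}
\begin{proof}
Let $\Gamma=\eps\omega+c\Psi$ and $\bar\Gamma_t=\sum_{s<t}\Gamma_s$. We have $\Pi\le\Gamma$ and, by \eqref{eq:absorb}, $\eps\omega e^P\le C\Gamma$. For a large constant $A'$, Proposition~\ref{pr:drift} shows that $\Lambda^*=\Lambda+A'\Psi$ satisfies
\[
\E_t\Delta\Lambda^*\le-\Gamma/C,\qquad\E_t(\Delta\Lambda^*)^2\le C\mu\,e^{2P}\Gamma .
\]
Since $|\chi m|\le C\sqrt\Psi$, also $\Lambda^*\ge2\ln R-C$. By Lemma~\ref{lem:exp} and Borel--Cantelli, $e^{2P_t}\le t^{1/8}$ eventually. A square integrable martingale $M$ is almost surely bounded by a random multiple of $1+\langle M\rangle_t^{2/3}$. The martingale part of $\Lambda^*$ is therefore bounded by a random multiple of $1+t^{1/12}\bar\Gamma_t^{2/3}$. Young's inequality gives, almost surely,
\begin{equation}\label{eq:master}
\ln R_t\le-\bar\Gamma_t/C+o(t^{1/3}).
\end{equation}

(i) We have $\omega=u^2/(1+u^2)$ and $2k\le1$. So $\ell>-\ell_*$ implies $\omega e^P\ge e^{-2\ell_*}/2$. Lemma~\ref{lem:visits} then gives $\bar\Gamma_t\ge t^{1/2-o(1)}$. Combine \eqref{eq:master} with Theorem~\ref{th:loss}(i).

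(ii) By \eqref{eq:L}, $\E_t\Delta L\ge\beta-C\sqrt{\eps\Gamma}\ge\beta/2-C\eps\Gamma/\beta$. The corrector $m_t$ and the increments of $L$ have bounded second moments, so $m_t$ and the martingale part of $L$ are $o(t)$. With \eqref{eq:master},
\[
\beta t/2-C\eps\bar\Gamma_t/\beta-o(t)\le\ln\sigma_t\le\ln R_t\le o(t).
\]
Thus $\bar\Gamma_t\ge\beta^2\mu t/C-o(t)$, which we insert in \eqref{eq:master}.

(iii) We have $\E\Psi_0\le C\delta$. By \eqref{eq:Psi}, $\Psi_s+\frac c2\sum_{j<s}\Psi_j+C\delta\eps(t-s)$ is a nonnegative supermartingale for $s\le t$. Hence $\Pr(\max_{s\le t}\Psi_s>1)$ and $\E\sum_{s<t}\Pi_s$ are at most $C\delta(1+\eps t)$. The same bound then holds for the variances of the martingale parts of $L$ and $\Lambda$, and $\E\sum_{s<t}\sqrt{\eps\Pi_s}\le C\sqrt\delta(1+\eps t)$. By the inequalities of Markov and Doob, with the stated probability we have $\max_{s\le t}\Psi_s\le1$, $\sum_{s<t}\Pi_s\le1$ and, for all $r\le s\le t$,
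\begin{equation}\label{eq:window}
\Lambda_s-\Lambda_r\le C-\frac\eps C\sum_{j=r}^{s-1}\omega_j,\qquad
L_s-L_r\ge\frac{K\eps}{d}\sum_{j=r}^{s-1}(G_j-Q_j)-C .
\end{equation}
On this event $|\chi m|$ and $|y|$ are at most $C$. So $Y=2L-\Lambda+\ln n$ is within $C$ of $\ln\omega+2kP$.

If $\omega\le5/(6\kappa)$, then $F^*\le5F/6$, so $\|g\|^2\ge F/3$ and $G\ge Q$. As $\omega_0\ge1/2$, there is thus a constant $C_1$ such that $Y_0>-C_1$, and such that $Y\le-C_1$ implies $G\ge Q$. Applying \eqref{eq:window} from the last time $r\le s$ with $Y_r>-C_1$ gives $Y_s\ge-C$. Hence $\omega_se^{P_s}\ge1/C$ and $\Gamma_s\ge\eps/C$ for all $s\le t$. It follows that $\eps\sum_{j<s}\omega_j\ge\bar\Gamma_s-1\ge\eps s/C-1$. Conclude with \eqref{eq:window} and $|\Lambda-2\ln R|\le C$.
\qed\end{proof}

Part (iii) reconciles part (i) with the linear progress predicted in \cite{AB}. For fixed $\eta$ and $c=1/\sqrt n$, one can take $\delta$ of order $n^{-1/2}$. With probability tending to one, the unbiased algorithm then gains its first $o(n^{1/4})$ digits at a linear rate, although it must slow down eventually. With $\beta=1/(d\mu)$, part (ii) gives the rate $1/(C\mu)$ in the long run. An iteration costs $2\mu$ evaluations, so in both cases the rate per evaluation is at least $1/(Cn^2\eta^2)$.

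\section{Study of the best possible convergence rate}\label{sec:lower}

The order $1/(n^2\eta^2)$ cannot be improved, even on the sphere and even by an algorithm that uses the observed values instead of their ranks. For additive noise, a lower bound quadratic in $n$ is due to Shamir \cite{Shamir}. Under \eqref{eq:noise} the difficulty is that a query near the optimum can be arbitrarily informative. We use the Fisher information recursion behind the van Trees inequality \cite{GL}, and close it with Hardy's inequality: for $n\ge3$, $\varphi\in H^1(\R^n)$ and $y\in\R^n$,
\[
\int\frac{\varphi(x)^2}{\|x-y\|^2}\,dx\le\frac{4}{(n-2)^2}\int\|\nabla\varphi(x)\|^2\,dx .
\]

\begin{theorem}\label{th:lower}
Let $n\ge3$ and $f(x)=\|x-x^*\|^2$. Let $\hat X_m$ be the estimate of any randomized algorithm after $m$ evaluations \eqref{eq:noise}. If $x^*\sim\NN$, then
\[
\E\|\hat X_m-x^*\|^{-2}\le\frac{n}{(n-2)^2}\Big(1+\frac{4}{\eta^2(n-2)^2}\Big)^m .
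\]
For Lebesgue almost every $x^*$, almost surely,
\[
\liminf_{m\to\infty}\frac1m\ln\|\hat X_m-x^*\|\ge-\frac{2}{\eta^2(n-2)^2}.
\]
\end{theorem}
\begin{proof}
Let $Y_j$ be the queries and $O_j=\ln\|Y_j-x^*\|^2+\eta N_j$ the logarithms of the answers. Given $m$ answers and the internal randomness of the algorithm, $x^*$ has the density
\[
\pi_m(x)\propto\exp\Big(-\frac{\|x\|^2}{2}-\sum_{j\le m}\frac{(O_j-\ln\|Y_j-x\|^2)^2}{2\eta^2}\Big).
\]
It vanishes to infinite order at each $Y_j$, and $\sqrt{\pi_m}\in H^1(\R^n)$. At the true optimum,
\[
\nabla\ln\pi_m(x^*)=-x^*+\sum_{j\le m}\frac{2N_j}{\eta}\,\frac{x^*-Y_j}{\|x^*-Y_j\|^2}.
\]
Let $\mathcal I_m$ be the expected squared norm of this vector, so $\mathcal I_0=n$. Hardy's inequality for $\sqrt{\pi_m}$ gives $\E\|Y-x^*\|^{-2}\le\mathcal I_m/(n-2)^2$ for any point $Y$ chosen after $m$ answers. As $N_{m+1}$ is independent of $x^*$ and of the past,
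\[
\mathcal I_{m+1}=\mathcal I_m+\frac4{\eta^2}\,\E\|Y_{m+1}-x^*\|^{-2}\le\Big(1+\frac{4}{\eta^2(n-2)^2}\Big)\mathcal I_m .
\]
Taking $Y=\hat X_m$ proves the first claim. The second follows from Markov's inequality, Borel--Cantelli and Fubini's theorem.
\qed\end{proof}

\section{Summary}\label{sec:sum}

Multiplicative noise hides the linear slope on which CSA relies to recover from a small step-size. What remains is the drift of $\ln\sigma$ under random selection, and the usual choice of zero drift is critical. For all parameters and any noise level, it limits the CSA-ES to a decrease of order $\sqrt t$ in log-distance, and it makes the CMA-ES converge to a wrong point (Theorem~\ref{th:loss}). On smooth strongly convex functions the CSA-ES attains the exponent $1/2$, and every small positive bias makes it converge linearly (Theorem~\ref{th:conv}). With a population of order $n\eta$ and the bias $1/(d\mu)$, its rate per evaluation is optimal among all algorithms, up to a factor depending only on the condition number (Theorem~\ref{th:lower}).

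The constants of Theorem~\ref{th:loss} are not uniform in the parameters, so for weak noise the failure may occur far beyond any practical budget. Theorem~\ref{th:conv} requires $n\eta^2$ to be large and, on non-quadratic functions, a damping that grows with the variation of $\tr\nabla^2f$. Convergence under weaker noise, and convergence of the CMA-ES with a positive bias, are not proved here.

\end{document}
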